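\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prob}{\textup{Prob}}
\newcommand{\dist}{\textup{dist}}
\newcommand{\diam}{\textup{diam}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assume}{Assumption}

\begin{document}

\title{A Rigidity Approach to Out-of-Sample Guarantees\\ for Voronoi Decision Rules in Two-Stage Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-stage stochastic programs with random recourse that are solved from $N$ samples by piecewise decision rules on $K$ Voronoi cells in $\RR^S$. The known out-of-sample guarantee protects the probability and the moments of every cell, at a cost of order $\sqrt{K/N}$. We ask how much of this protection is needed, given that decision rules are already conservative. For Lipschitz recourse costs and densities bounded away from zero, we show that to first order the scheme overfits only along \emph{continuous} piecewise quadratic functions. Under a simple adjacency condition, these form a space of dimension $(S+2)(S+3)/2$ for every $K$. This gives an asymptotically exact $\chi^2$ calibration that depends neither on $K$ nor on the number of decision variables. For checkerboard constructor points, bounded densities, $S\ge7$, and $K$ up to order $N/\log N$, the worst-case optimism of the unprotected scheme has exact order $N^{-1/2}+K^{1-1/S}/N$. For risk-neutral problems with fixed recourse and $S\ge5$, it has order $N^{-1/2}$ throughout this range. Other Voronoi partitions with cells of the same size are polynomially worse.
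\end{abstract}

\section{Introduction}

Two-stage optimization problems under uncertainty are usually approximated twice before they are solved. The unknown distribution is replaced by historical samples, which makes the optimal value optimistic. The recourse policy is replaced by a decision rule, which makes it pessimistic. The two errors are normally analyzed separately, and distributionally robust optimization (DRO) is used to remove the first one in full.

The paper \cite{FH} develops such a scheme for problems with random recourse. It divides the support into the Voronoi cells of $K$ constructor points and uses linear and quadratic rules on each cell. Its ambiguity set has two layers: a $\chi^2$ ball of radius $\gamma\approx K/N$ for the cell probabilities, and a ball of radius $\epsilon_k$ for the second moments in each cell. The set contains the true distribution with high probability, so the optimal value bounds the true cost of the first-stage decision. The first layer alone adds about $\sqrt{K/N}$ standard deviations of the cell costs to the objective. However, the experiments in \cite{FH} show little loss from setting $\gamma=0$.

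This suggests a question that, as far as we know, has not been studied: \emph{how much of the overfitting is already paid for by the conservatism of the decision rules?} We show that the answer is determined by the way the cells fit together. The true recourse cost is continuous, so a rule whose cost jumps between two cells must overpay near their common boundary. This overpayment absorbs the sampling error in all discontinuous directions. On many Voronoi partitions, very few continuous directions remain. Our main contributions are as follows:
\begin{enumerate}
\item We identify a class of \emph{rigid} Voronoi partitions, on which every continuous piecewise quadratic function is a single quadratic in $S+1$ variables. Such a partition has only $S+2$ more continuous degrees of freedom than a single cell, whatever the value of $K$.
\item For every fixed Voronoi partition, we prove that the continuous functions determine the protection that is asymptotically necessary and sufficient. On a rigid partition, the correct $\chi^2$ quantile has $(S+1)(S+4)/2$ degrees of freedom, although $K(S+1)(S+2)/2-1$ moments are estimated.
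\item For checkerboard constructor points, we derive finite sample guarantees in which $K$ may be nearly as large as $N$. The partition costs $K^{1-1/S}/N$ under random recourse. For risk-neutral problems with fixed recourse it costs nothing beyond a constant factor.
\item We prove matching lower bounds. We also give Voronoi partitions on which the two costs are at least of order $K^{-1/S}\sqrt{K/N}$ and $K^{-2/S}\sqrt{K/N}$. Hence no analysis based only on the number and size of the cells can yield our guarantees.
\end{enumerate}

Ambiguity sets that do not contain the true distribution have been justified before. The papers \cite{DN,Lam} treat $\chi^2$ and related divergences, and \cite{Gao} treats Wasserstein balls. Their uniform guarantees depend on the complexity of the family of loss functions. We impose no such restriction: the first-stage decision may select among arbitrarily many Lipschitz losses. In this generality the optimism of the sample average approximation is of order $N^{-1/S}$ for $S\ge3$ \cite{Dudley}, as is the Wasserstein radius in \cite{MEK}. The works \cite{BSS,DH,RWH} study the asymptotic optimality of piecewise policies, where the approximation error is a quantity to be driven to zero.

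Several of our tools have earlier sources. Absorbing fluctuations into a negative term is the idea behind offset complexities \cite{LRS}. Bounding the distance to continuous functions by jumps is standard for discontinuous Galerkin methods \cite{KP}. Piecewise linear functions on simple cell complexes are studied in \cite{Aur,Davis}. Our algebraic argument combines the divisibility criterion for splines \cite{BR} with Newton interpolation, as is done for complete graphs in \cite{GZ}, and our adjacency condition is the trilateration order of network localization \cite{Aspnes}. The integral representation in Section~\ref{sec:growing} follows the method of \cite{Smith}.

Section~\ref{sec:model} defines the worst-case optimism and establishes rigidity. Sections~\ref{sec:fixed} and~\ref{sec:growing} derive guarantees for fixed and for growing partitions. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes.

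\subsection{Notation and terminology}
We write $[K]=\{1,\dots,K\}$ and use $|\cdot|$ for the Euclidean norm. The true distribution is $\PP$, and $\Ph$ is the empirical distribution of $N$ independent samples. For a function $f$, its means under these distributions are $\PP f$ and $\Ph f$, its standard deviations are $\sigma(f)$ and $\hat\sigma(f)$, and its $L^2(\PP)$ norm is $\|f\|$. We set $\Delta f=\PP f-\Ph f$. The symbols $\EE$ and $\Prob$ refer to the samples. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Two-stage Problems with Voronoi Decision Rules}
\label{sec:model}

Let the support $\Xi\subset\RR^S$ be compact and convex with nonempty interior. The true cost of a first-stage decision $x\in\mathcal X$ is
\[
J(x)=\bm c^\top x+\PP\text{-CVaR}_\delta[Z(x,\xi)],\qquad
Z(x,\xi)=\inf_y\{q(\xi)^\top y: W(\xi)y\ge b(x,\xi)\},
\]
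where $\delta\in(0,1]$, the data $q$ and $W$ are affine, and $b$ is biaffine. The problem is risk-neutral if $\delta=1$, and it has \emph{fixed recourse} if $q$ and $W$ are constant. We impose the following condition throughout.

\begin{assume}\label{as:1}
The distribution $\PP$ has a density that is bounded away from zero on $\Xi$.
\end{assume}

Distinct constructor points $a_1,\dots,a_K$, chosen independently of the samples, define
\[
\lambda_k(\xi)=a_k^\top\xi-\tfrac12|a_k|^2,\qquad g=\max_{k\in[K]}\lambda_k,\qquad \Xi_k=\{\xi\in\Xi:\lambda_k(\xi)=g(\xi)\}.
\]
The sets $\Xi_k$ are the Voronoi cells, and we assume that they have nonempty interiors. Let $\Q_d$ be the space of tuples $f=(f_k)_{k\in[K]}$ of polynomials of degree at most $d$, where always $d\in\{1,2\}$. We regard $f$ as the function that equals $f_k$ inside $\Xi_k$. With $\gamma=0$ and all $\epsilon_k=0$, the scheme of \cite{FH} reads
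\begin{equation}\label{eq:pdr}
\begin{array}{rcl}
\hat J=&\inf&\bm c^\top x+\theta+\delta^{-1}\Ph\tau\\[2pt]
&\text{s.t.}&x\in\mathcal X,\ \theta\in\RR,\ \tau\in\Q_2,\ y_1,\dots,y_K\text{ affine}\\[2pt]
&&W(\xi)y_k(\xi)\ge b(x,\xi),\quad \tau_k(\xi)\ge\max\{q(\xi)^\top y_k(\xi)-\theta,0\}\quad\forall\xi\in\Xi_k\ \forall k\in[K].
\end{array}
\end{equation}
Our guarantees hold for all feasible solutions of \eqref{eq:pdr}. They therefore also cover positive radii, which increase the objective, and the semidefinite approximations in \cite{FH}, which shrink the feasible set. As in \cite[Theorem~2]{FH}, the quantity to be bounded is $J(x)$, in which the recourse is re-optimized once $\xi$ is observed.

\subsection{The worst-case optimism}

We call an instance \emph{$L$-Lipschitz} if $Z(x,\cdot)$ is finite and $L$-Lipschitz on $\Xi$ for every $x$ that is feasible in \eqref{eq:pdr}.

\begin{defi}\textup{(Optimism).}
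Let $\ell:\Xi\to\RR$ be continuous, and let $f\in\Q_2$ satisfy $f_k\ge\ell$ on $\Xi_k$ for all $k$. The pair $(\ell,f)$ is a \emph{Lipschitz pair} if $\ell$ is $1$-Lipschitz. It is a \emph{convex pair} if $\ell$ is convex and $f\in\Q_1$. We define
\[
\Gamma_N=\sup\{\PP\ell-\Ph f:(\ell,f)\text{ is a Lipschitz pair}\},
\]
and we let $\Gamma_N^{\rm c}$ be the same supremum over pairs that are both Lipschitz and convex.
\end{defi}

Since $\Ph f\ge\Ph\ell$, we have $0\le\Gamma_N^{\rm c}\le\Gamma_N\le\diam\,\Xi$. These quantities measure exactly how much \eqref{eq:pdr} can underestimate the true cost.

\begin{proposition}\label{prop:red}
In an $L$-Lipschitz instance, every feasible solution of \eqref{eq:pdr} with objective value $v$ satisfies $J(x)\le v+(L/\delta)\Gamma_N$. Conversely, there is a sequence of risk-neutral $1$-Lipschitz instances, not depending on the samples, in which $J\equiv0$ and $-\hat J\to\Gamma_N$ almost surely. For risk-neutral instances with fixed recourse, both statements hold with $\Gamma_N^{\rm c}$ in place of $\Gamma_N$.
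\end{proposition}
\begin{proof}
See Appendix~A.1.
\end{proof}

\subsection{Rigid partitions}

Two cells \emph{border} each other if their intersection has dimension $S-1$, in which case we call the intersection a facet. Let $\Sp_d\subseteq\Q_d$ consist of those $f$ whose pieces agree on all facets. These are exactly the continuous members of $\Q_d$, because the cells containing a given point are connected through facets containing that point.

\begin{defi}\textup{(Rigidity).}
A Voronoi partition with $K\ge3$ is \emph{rigid} if its cells can be ordered so that the $k^{\rm th}$ cell borders at least $\min\{k-1,3\}$ earlier cells.
\end{defi}

Given the adjacency graph, this condition can be checked greedily from each starting triangle.

\begin{theorem}\label{thm:rigid}
On a rigid partition, every $f\in\Sp_d$ has the form $f(\xi)=p(\xi,g(\xi))$ for a unique polynomial $p(\xi,z)$ of degree at most $d$ in $S+1$ variables. In particular,
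\[
\dim\Sp_1=S+2,\qquad\dim\Sp_2=(S+2)(S+3)/2.
\]
\end{theorem}
\begin{proof}
Number the cells in the given order and start from $p=f_1$. Suppose that $f_i=p(\cdot,\lambda_i)$ for all $i<k$, and let $r=f_k-p(\cdot,\lambda_k)$. If $\Xi_k$ borders $\Xi_i$ with $i<k$, then $r=f_k-f_i=0$ on their facet, and hence on the hyperplane $\{\lambda_k=\lambda_i\}$. These hyperplanes are distinct for distinct $i$, since $a_i$ is the mirror image of $a_k$ in the $i^{\rm th}$ one.

If $k\ge4$, then $r$ has degree at most two and vanishes on three hyperplanes, so $r=0$. If $k\le3$, then $r=r'\prod_{i<k}(\lambda_k-\lambda_i)$, where $r'=0$ or $\deg r'\le d-k+1$. Adding $r'(\xi)\prod_{i<k}(z-\lambda_i(\xi))$ to $p$ makes it match $f_k$ and preserves the earlier matches. This proves existence.

If $p(\cdot,g)=0$, then $p$ vanishes on the $K\ge3$ hyperplanes $\{z=\lambda_k(\xi)\}$, so $p=0$. Finally, every function $p(\cdot,g)$ belongs to $\Sp_d$, which gives the dimensions.
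\end{proof}

Random constructor points in high dimension give rigid partitions.

\begin{proposition}\label{prop:acute}
If $K\ge3$ constructor points lie in the interior of $\Xi$ and all their triangles are acute, then the partition is rigid. For independent uniform points in $\Xi=[0,1]^S$, this happens with probability at least $1-K^3e^{-2S/225}$.
\end{proposition}
\begin{proof}
The midpoint $\xi$ of $a_i$ and $a_j$ satisfies $|\xi-a_k|^2-|\xi-a_i|^2=(a_i-a_k)^\top(a_j-a_k)>0$ for all $k\ne i,j$. Hence any two cells border each other. For uniform points, this inner product is a sum of $S$ independent terms in $[-1/4,1]$ with mean $1/12$. Hoeffding's inequality and the union bound give the second claim.
\end{proof}

\section{Out-of-Sample Guarantees for a Fixed Partition}
\label{sec:fixed}

In this section the Voronoi partition is arbitrary, and constants depend only on the partition and on $\PP$. We first show that a discontinuous rule must overpay. For $f\in\Q_d$, let
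\[
\eta(f)=\min_{s\in\Sp_d}\ \max_{k\in[K]}\ \max_{\xi\in\Xi_k}|f_k(\xi)-s(\xi)|.
\]
We take $d=2$ for Lipschitz pairs and $d=1$ for convex pairs.

\begin{lemma}\label{lem:gap}
Let $G$ be the average of $f-\ell$ over $\Xi$ with respect to Lebesgue measure. Then $\eta(f)\le C(\sqrt G+G)$ for Lipschitz pairs and $\eta(f)\le CG$ for convex pairs.
\end{lemma}
\begin{proof}
The sum over all facets of the integrals $\int_{\Xi_k\cap\Xi_l}(f_k-f_l)^2$ is a nonnegative quadratic form on $\Q_d$ with kernel $\Sp_d$. It is therefore at least $c\,\eta(f)^2$. With $e_k=f_k-\ell\ge0$, we have $f_k-f_l=e_k-e_l$, so
\begin{equation}\label{eq:jump}
\eta(f)^2\le C\sum_{k\in[K]}\int_{\partial\Xi_k}e_k^2.
\end{equation}
For a convex pair, $e_k$ is concave and nonnegative on $\Xi_k$. Its maximum is thus at most $S+1$ times its average, and \eqref{eq:jump} gives the claim.

For a Lipschitz pair, subtract a common constant so that $|\ell|\le\diam\,\Xi$. Then $\int_{\Xi_k}|f_k|\le C(1+G)$. As all norms on quadratics are equivalent, $e_k+|\nabla e_k|\le C(1+G)$ almost everywhere on $\Xi_k$. Apply the divergence theorem to the field $e_k^2(\xi)(\xi-\xi_k)$, where $\xi_k$ is an interior point of $\Xi_k$. This yields
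\[
\int_{\partial\Xi_k}e_k^2\le C\int_{\Xi_k}e_k\,(e_k+|\nabla e_k|)\le C(1+G)G,
\]
and the claim again follows from \eqref{eq:jump}.
\end{proof}

Let $D=\dim\Sp_2$, and define the standardized sampling errors
\[
T=\max_{s\in\Sp_2,\ \sigma(s)=1}\Delta s,\qquad U=\max_{f\in\Q_2,\ \sigma(f)=1}\Delta f.
\]
If $1,\phi_1,\dots,\phi_{D-1}$ is an orthonormal basis of $\Sp_2$ in $L^2(\PP)$, then $T^2=\sum_i(\Delta\phi_i)^2$. Hence $\EE T^2=(D-1)/N$, and $NT^2$ converges in distribution to $\chi^2_{D-1}$. Likewise, $\EE U^2=(\dim\Q_2-1)/N$. A confidence region for all cell moments has to pay for $U$. The next lemma shows that $U$ enters the optimism only through its square.

\begin{lemma}\label{lem:det}
If $U\le c$, then every Lipschitz pair satisfies $\PP\ell-\Ph f\le T\min\{\sigma(\ell),\sigma(f)\}+CU^2$.
\end{lemma}
\begin{proof}
Let $e=f-\ell$, and let $\Pi$ be the orthogonal projection onto $\Sp_2$ in $L^2(\PP)$. Then
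\begin{equation}\label{eq:split}
\PP\ell-\Ph f=\Delta\Pi f+\Delta(f-\Pi f)-\PP e.
\end{equation}
The first term is at most $T\sigma(f)$. It is also at most $T\sigma(\ell)+CT\,\PP e$, because $e\ge0$ and the $\phi_i$ are bounded, so that $\|\Pi e\|\le C\,\PP e$. The second term is at most $U\eta(f)$. By Lemma~\ref{lem:gap} and Assumption~\ref{as:1}, this is at most $CU(\sqrt{\PP e}+\PP e)$. Since $T\le U\le c$, the right-hand side of \eqref{eq:split} is at most
\[
T\min\{\sigma(\ell),\sigma(f)\}+CU\sqrt{\PP e}-\tfrac12\PP e.
\]
Maximizing over $\PP e\ge0$ gives the claim.
\end{proof}

\begin{theorem}\textup{(Effective degrees of freedom).}\label{thm:wilks}
For every Voronoi partition,
\[
\EE\Gamma_N\le\frac{\diam\,\Xi}{2}\sqrt{\frac{D-1}{N}}+\frac CN.
\]
Moreover, let $z>0$, and let $\mu_N$ satisfy $N\mu_N\to\infty$ and $\sqrt N\mu_N\to0$. Then
\begin{equation}\label{eq:wilks}
\lim_{N\to\infty}\Prob\Big(\PP\ell\le\Ph f+\sqrt{z/N}\,\hat\sigma(f)+\mu_N\ \text{ for all Lipschitz pairs}\Big)=\Prob\big(\chi^2_{D-1}\le z\big).
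\end{equation}
If the partition is rigid, then $D-1=(S+1)(S+4)/2$.
\end{theorem}
\begin{proof}
We have $\sigma(\ell)\le\frac12\diam\,\Xi$ and $\Prob(U>c)\le C/N$. The first claim thus follows from Lemma~\ref{lem:det} and the bound $\Gamma_N\le\diam\,\Xi$.

Since $\Q_2$ is finite-dimensional, $\hat\sigma(f)/\sigma(f)\to1$ almost surely, uniformly over nonconstant $f\in\Q_2$. In addition, $U\le c$ and $CU^2\le\mu_N$ with probability tending to one. By Lemma~\ref{lem:det}, the lower limit in \eqref{eq:wilks} is at least $\lim\Prob(NT^2\le z')$ for every $z'<z$.

For the converse, rescale a maximizer $s$ in the definition of $T$ to have Lipschitz constant one. Then $\sigma(s)\ge c$ by the equivalence of norms, and $(s,s)$ is a Lipschitz pair. The event in \eqref{eq:wilks} therefore implies
\[
\sqrt N\,T\le\sqrt z\,\hat\sigma(s)/\sigma(s)+\sqrt N\mu_N/c,
\]
and the right-hand side tends to $\sqrt z$. This proves \eqref{eq:wilks}. The last claim is Theorem~\ref{thm:rigid}.
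\end{proof}

To use \eqref{eq:wilks}, let $z$ be the $(1-\rho)$-quantile of $\chi^2_{D-1}$ and add $\delta^{-1}(\sqrt{z/N}\,\hat\sigma(\tau)+L\mu_N)$ to the objective of \eqref{eq:pdr}. This is the variance penalty associated with a $\chi^2$ ball \cite{DN,Lam}, and it replaces both layers of robustness by one second-order cone constraint. The resulting objective bounds $J(x)$ with asymptotic confidence at least $1-\rho$, simultaneously for all $L$-Lipschitz instances. For $S=30$ and $K=160$, which is the largest setting in \cite{FH}, the scheme estimates $79{,}359$ moments. A rigid partition has $D-1=527$, while a single cell has $D-1=495$.

\section{Finite Sample Guarantees for a Growing Partition}
\label{sec:growing}

The remainder in Theorem~\ref{thm:wilks} depends on the partition. We now determine this dependence for an explicit family of partitions, under the following condition.

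\begin{assume}\label{as:2}
The support is $\Xi=[0,1]^S$ with $S\ge5$, and the density of $\PP$ takes values in $[1/B,B]$.
\end{assume}

From now on, constants depend only on $S$ and $B$. For an integer $m\ge1$ and $h=1/m$, the \emph{checkerboard partition} has the constructor points $h\nu$, where $\nu\in\{0,\dots,m\}^S$ has an even coordinate sum. Thus $K\asymp h^{-S}$. The letter $Q$ ranges over the $m^S$ grid cubes of side $h$, and $Q'\sim Q$ means that $Q'$ and $Q$ intersect.

\begin{lemma}\label{lem:checker}
In each grid cube, the checkerboard partition induces the Voronoi partition of the $2^{S-1}$ constructor points at the vertices of that cube. These induced partitions are congruent and rigid.
\end{lemma}
\begin{proof}
The lattice of integer vectors with even sum is invariant under reflection in each hyperplane $\{\nu_i=n\}$, $n\in\mathbb Z$. This gives congruence. It also gives the first claim, since a lattice point outside a cube can be reflected to lie closer to every interior point of the cube.

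Now consider the unit cube with its even vertices. Two vertices that differ in two coordinates have bordering cells. Indeed, $0$ and $\mathbf e_1+\mathbf e_2$ are the only nearest points to $(\frac12,\frac12,\frac14,\dots,\frac14)$, and the other cases are symmetric. List first $0$, then the vectors $\mathbf e_1+\mathbf e_j$, then the other vectors $\mathbf e_i+\mathbf e_j$, and then the rest by increasing coordinate sum. The first $S$ cells border one another. The cell of $\mathbf e_i+\mathbf e_j$ borders those of $0$, $\mathbf e_1+\mathbf e_i$ and $\mathbf e_1+\mathbf e_j$. Every later cell borders at least six cells with a smaller sum.
\end{proof}

\subsection{A decomposition of piecewise polynomials}

By Lemma~\ref{lem:checker}, a function with small jumps is close, in each cube, to a polynomial in $(\xi,g)$. We need to pass from this local statement to a global one. Since $g$ is close to $|\xi|^2/2$, we use differential operators that annihilate polynomials in $(\xi,|\xi|^2/2)$. With $i,j,k$ ranging over distinct indices, let
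\[
\mathcal A_1=\{\partial_i\partial_j,\ \partial_i^2-\partial_j^2\},\qquad
\mathcal A_2=\{\partial_i\partial_j\partial_k,\ \partial_i^3-3\partial_i\partial_j^2\}.
\]

\begin{lemma}\label{lem:rep}
Each $A\in\mathcal A_d$ annihilates $p(\xi,|\xi|^2/2)$ whenever $\deg p\le d$. Moreover, there are kernels with $|\kappa_A(\xi,\zeta)|\le C|\xi-\zeta|^{d+1-S}$ such that every smooth function $F$ on $\Xi$ satisfies
\[
F(\xi)=r(\xi)+\sum_{A\in\mathcal A_d}\int_\Xi\kappa_A(\xi,\zeta)\,AF(\zeta)\,d\zeta
\]
in the interior of $\Xi$, for some polynomial $r$ of degree at most $2d$.
\end{lemma}
\begin{proof}
See Appendix~A.2.
\end{proof}

For $f\in\Q_d$, let $\eta_Q$ denote the quantity $\eta(f)$ for the partition induced in $Q$, and let $\bar\eta_Q=\sum_{Q'\sim Q}\eta_{Q'}$.

\begin{proposition}\label{prop:dec}
For the checkerboard partition and each $d$, there are a linear space $\W$ containing the constants and functions $\psi_{Q,i}$, at most $C$ for each cube, with the following properties:
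\begin{enumerate}
\item[(i)] $\dim\W\le C$, and $\sup|w|\le C\|w\|$ for all $w\in\W$.
\item[(ii)] $|\psi_{Q,i}(\xi)|\le C(1+\dist(\xi,Q)/h)^{d+1-S}$.
\item[(iii)] Outside a fixed null set, every $f\in\Q_d$ can be written as $f=w+\sum_{Q,i}\alpha_{Q,i}\psi_{Q,i}$, with $w\in\W$ and $|\alpha_{Q,i}|\le C\bar\eta_Q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $-2\beta$ be the squared distance to the lattice of integer vectors with even sum. Then $\beta$ is continuous, periodic and nonconstant, and $g(\xi)=|\xi|^2/2+h^2\beta(\xi/h)$ on $\Xi$. Let $\W$ be spanned by the functions $\beta(\xi/h)^jM(\xi)$, where $0\le j\le d$ and $M$ is a monomial of degree at most $2d$. These generators are uniformly bounded. As $m\to\infty$, their Lebesgue Gram matrix converges to that of the functions $\beta(\zeta)^jM(\xi)$, with $\zeta$ uniform over a period and independent of $\xi$. The limit is nonsingular. This proves (i) for large $m$, and the equivalence of norms covers the finitely many other values.

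\emph{Comparing neighboring cubes.} By Lemma~\ref{lem:checker} and Theorem~\ref{thm:rigid}, there are polynomials $p_Q$ of degree at most $d$ with $|f-p_Q(\cdot,g)|\le\eta_Q$ on $Q$. Fix a constructor point $a_l\in Q$ and introduce the local variables
\[
u=(\xi-a_l)/h,\qquad v=(z-\lambda_l(\xi))/h^2.
\]
The paraboloid $z=|\xi|^2/2$ becomes $v=|u|^2/2$. The hyperplane $z=\lambda_k(\xi)$ becomes $v=\nu^\top u-|\nu|^2/2$, where $\nu=(a_k-a_l)/h$. In these variables, only finitely many configurations occur around $Q$, regardless of $m$.

Suppose that $Q'$ shares a facet with $Q$. This facet contains $2^{S-2}\ge3$ constructor points $a_k$. For each of them, the polynomial $f_k-p_Q(\cdot,\lambda_k)$ is bounded by $\eta_Q$ on $\Xi_k\cap Q$, and similarly for $Q'$. Hence $(p_{Q'}-p_Q)(\cdot,\lambda_k)$ has coefficients at most $C(\eta_Q+\eta_{Q'})$ in the variable $u$. Restriction to three hyperplanes is injective on quadratics, so the same bound holds for $p_{Q'}-p_Q$ in the variables $(u,v)$. Any $Q'\sim Q$ is reached from $Q$ in at most $S$ such steps through neighbors of $Q$, and the changes of local variables have bounded coefficients. Therefore
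\begin{equation}\label{eq:nb}
p_{Q'}-p_Q\ \text{ has coefficients at most }C\bar\eta_Q\text{ in }(u,v)\qquad\forall Q'\sim Q.
\end{equation}

\emph{Gluing.} Take a smooth partition of unity $\{\chi_Q\}$ on $\Xi$, where $\chi_Q$ is supported within distance $h/2$ of $Q$ and its derivatives of order $n\le3$ are at most $Ch^{-n}$. Taylor's formula in $z$ gives
\[
F:=\sum_Q\chi_Q\,p_Q(\cdot,g)=\sum_{j=0}^d\beta(\cdot/h)^jF_j,\qquad
F_j(\xi)=\sum_Q\chi_Q(\xi)\,\frac{h^{2j}}{j!}\,(\partial_z^jp_Q)(\xi,|\xi|^2/2).
\]
Call a function on $Q$ \emph{controlled} if it is a combination, with coefficients at most $C\bar\eta_Q$, of at most $C$ functions that are bounded by $C$ and do not depend on $f$. On $Q$ we have
\[
f-F=\big(f-p_Q(\cdot,g)\big)-\sum_{Q'\sim Q}\chi_{Q'}\,(p_{Q'}-p_Q)(\cdot,g),
\]
which is controlled by the choice of $p_Q$ and by \eqref{eq:nb}. Next, write $p_{Q'}=p_Q+(p_{Q'}-p_Q)$ in the definition of $F_j$. By Lemma~\ref{lem:rep}, each $A\in\mathcal A_d$ annihilates the contribution of $p_Q$. Since $h^{2j}\partial_z^j=\partial_v^j$ and $A$ has order $d+1$, it follows from \eqref{eq:nb} that $h^{d+1}AF_j$ is controlled on $Q$.

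Now apply the representation of Lemma~\ref{lem:rep} to each $F_j$. The polynomial terms contribute an element $w\in\W$ to $F$. The integral terms are combinations, with coefficients at most $C\bar\eta_Q$, of functions
\[
\xi\mapsto\beta(\xi/h)^j\,h^{-d-1}\int_Q\kappa_A(\xi,\zeta)\,\omega(\zeta)\,d\zeta,
\]
where $|\omega|\le C$ and $\omega$ does not depend on $f$. These functions satisfy (ii) by the kernel bound. So do the functions that represent $f-F$ on $Q$, extended by zero. Together they give (iii).
\end{proof}

\subsection{The performance guarantee}

\begin{theorem}\textup{(Finite sample guarantee).}\label{thm:finite}
Consider the checkerboard partition under Assumption~\ref{as:2}. Let $t\ge1$ and $N\ge CK(t+\log K)$. Each of the following statements holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] If $S\ge7$, then all Lipschitz pairs satisfy
\[
\PP\ell\le\Ph f+C\sigma(\ell)\sqrt{\frac tN}+\frac{C\,t\,K^{1-1/S}}{N}.
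\]
\item[(ii)] All convex pairs satisfy $\PP\ell\le\Ph f+C\sigma(\ell)\sqrt{t/N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use Proposition~\ref{prop:dec} with $d=2$ in case (i) and $d=1$ in case (ii). In both cases $S>2d+2$, so
\begin{equation}\label{eq:var}
\|\psi_{Q,i}\|^2\le Ch^S\sum_{n\ge1}n^{S-1}n^{2(d+1-S)}\le Ch^S.
\end{equation}
Let $\Pi$ now be the orthogonal projection onto $\W$, and set
\[
T=\max_{w\in\W,\ \sigma(w)=1}\Delta w,\qquad
X_Q=h^{-S}\sum_{Q'\sim Q}\sum_i\big|\Delta(\psi_{Q',i}-\Pi\psi_{Q',i})\big|.
\]
Bernstein's inequality gives $(\EE|\Delta\psi|^n)^{1/n}\le C(\|\psi\|\sqrt{n/N}+n/N)$ whenever $|\psi|\le C$ and $n\ge2$. By Proposition~\ref{prop:dec}, this applies to an orthonormal basis of $\W$ and to the functions $\psi_{Q,i}-\Pi\psi_{Q,i}$. In view of \eqref{eq:var}, we obtain
\[
(\EE T^n)^{1/n}\le C\sqrt{n/N},\qquad(\EE X_Q^n)^{1/n}\le C\sqrt{nK/N}\qquad\text{for }2\le n\le N/K.
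\]
Apply Markov's inequality with $n=t+2$ to $T$ and, after Minkowski's inequality, to $h^S\sum_QX_Q^2$. Apply it with $n=t+2+\log m^S$ to each $X_Q$. With probability at least $1-3e^{-t-2}\ge1-e^{-t}$, we then have
\begin{equation}\label{eq:event}
T\le C\sqrt{t/N}\le\varepsilon,\qquad h^S\sum_QX_Q^2\le CtK/N,\qquad\max_QX_Q\le\varepsilon.
\end{equation}
Here $\varepsilon>0$ can be made as small as we wish through the constant in the sample size.

Let $G_Q$ be the Lebesgue average of $e=f-\ell$ over $Q$, so that $\PP e\ge B^{-1}h^S\sum_QG_Q$. As in Lemma~\ref{lem:det}, we have $\Delta\Pi f\le T\sigma(\ell)+CT\,\PP e$. Proposition~\ref{prop:dec}(iii) gives
\[
\Delta(f-\Pi f)\le Ch^S\sum_QX_Q\,\eta_Q.
\]
For a Lipschitz pair, we rescale $Q$ to the unit cube and divide $\ell$ and $f$ by $h$. Lemma~\ref{lem:gap} then yields $\eta_Q\le C(\sqrt{hG_Q}+G_Q)$. Substituting these bounds into \eqref{eq:split} and taking $\varepsilon$ small, we find
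\[
\PP\ell-\Ph f\le T\sigma(\ell)+h^S\sum_Q\big(CX_Q\sqrt{hG_Q}-cG_Q\big)\le T\sigma(\ell)+Ch\cdot h^S\sum_QX_Q^2.
\]
Claim (i) now follows from \eqref{eq:event} and $h\asymp K^{-1/S}$. For a convex pair, Lemma~\ref{lem:gap} yields $\eta_Q\le CG_Q$. The square root term is then absent, which proves (ii).
\end{proof}

Part (ii) requires no Lipschitz constant. It shows that, for all risk-neutral problems with fixed recourse and finite recourse costs at once, an optimal solution $\hat x$ of \eqref{eq:pdr} satisfies
\[
J(\hat x)\le\hat J+C\,\sigma(Z(\hat x,\cdot))\sqrt{t/N}.
\]
This is the order of the error in estimating the cost of one decision chosen in advance.

The bound also approaches the true optimal value quickly. Suppose that $Wy^0>0$ for some $y^0$ and that $x^\star$ minimizes $J$. There is a continuous piecewise affine optimal recourse $y^\star$ for $x^\star$ \cite{WW}. Use it on each cell where it is affine. The other cells have total probability $O(h)$, and on them the constant rule $y^\star(a_k)+O(h)y^0$ is feasible and loses $O(h)$. Hence $\EE\hat J\le J(x^\star)+O(K^{-2/S})$, with a constant that depends on the instance. For $K$ of order $N/\log N$ the excess is $O((\log N/N)^{2/S})$, whereas $\sqrt{K/N}$ decays only like $(\log N)^{-1/2}$.

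\section{Lower Bounds}
\label{sec:lower}

We now show that Theorem~\ref{thm:finite} is sharp and that it depends on the geometry of the partition. The \emph{pyramid partition} has the constructor points $o_Q\pm(h/4)\mathbf e_i$, $i\in[S]$, where $o_Q$ is the center of the grid cube $Q$. By reflection symmetry, its cells are the $2S$ pyramids that join $o_Q$ to the facets of $Q$. Again $K\asymp h^{-S}$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:2} hold, and let $N\ge3$ satisfy $N\ge CK\log N$. For the checkerboard partition,
\[
\EE\Gamma_N\asymp\frac1{\sqrt N}+K^{-1/S}\,\frac KN\quad(S\ge7),\qquad\qquad\EE\Gamma_N^{\rm c}\asymp\frac1{\sqrt N}.
\]
For the pyramid partition,
\[
\EE\Gamma_N\ge c\,K^{-1/S}\sqrt{\frac KN},\qquad\qquad\EE\Gamma_N^{\rm c}\ge c\,K^{-2/S}\sqrt{\frac KN}.
\]
\end{theorem}
\begin{proof}
The upper bounds follow by integrating Theorem~\ref{thm:finite} over $1\le t\le\log N$ and using $\Gamma_N\le\sqrt S$ on the remaining event, which has probability at most $1/N$.

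For the lower bounds, suppose that $|\psi|\le1$ and $N\sigma(\psi)^2\ge c$. Then $\EE(\Delta\psi)^4\le C\sigma(\psi)^4/N^2$, and H\"older's inequality gives
\begin{equation}\label{eq:anti}
\EE|\Delta\psi|\ge c\,\sigma(\psi)/\sqrt N.
\end{equation}
The pairs $\ell=f=\pm\xi_1$ thus show that $\EE\Gamma_N\ge\EE\Gamma_N^{\rm c}\ge c/\sqrt N$.

On the checkerboard partition, call a cell undersampled if $\PP(\Xi_k)>\Ph(\Xi_k)$. Let $V=\frac12\sum_k|\PP(\Xi_k)-\Ph(\Xi_k)|$ be the total deficit of these cells. Since $\PP(\Xi_k)\asymp1/K$, \eqref{eq:anti} gives $\EE V\ge c\sqrt{K/N}$. For $\alpha>0$, set $f_k=\alpha$ and $\ell=\min\{\alpha,\dist(\cdot,\partial\Xi_k)\}$ on undersampled cells, and set both to zero elsewhere. This is a Lipschitz pair. The cells are convex with total surface area at most $C/h$, so
\[
\PP\ell-\Ph f=\alpha V-\PP(f-\ell)\ge\alpha V-C\alpha^2/h.
\]
Optimizing over $\alpha$ gives $\Gamma_N\ge chV^2$. By Jensen's inequality, $\EE\Gamma_N\ge chK/N$.

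On the pyramid partition, the functions $\varphi_Q(\xi)=\max\{h/2-\|\xi-o_Q\|_\infty,0\}$ belong to $\Sp_1$. The function $s=\sum_Q\operatorname{sign}(\Delta\varphi_Q)\,\varphi_Q$ is $1$-Lipschitz. Applying \eqref{eq:anti} to each $\varphi_Q/h$ gives $\EE\Delta s\ge ch\sqrt{K/N}$, so the pair $(s,s)$ proves the first bound.

For the second bound, let $\ell=g+hs/8\in\Sp_1$. Across a facet, the normal derivative of $g$ increases by the distance between the two constructor points, which is at least $\sqrt2h/4$. That of $hs/8$ changes by at most $h/4$. Hence $\ell$ is convex. It is $(\sqrt S+1)$-Lipschitz, and $\EE\Delta\ell=(h/8)\,\EE\Delta s$. A multiple of the pair $(\ell,\ell)$ gives the claim.
\end{proof}

By Proposition~\ref{prop:red}, these lower bounds are approached by actual two-stage problems. The construction with undersampled cells also explains Assumption~\ref{as:1}. If $\PP$ puts no mass within distance $\alpha$ of the cell boundaries, then jumps of size $\alpha$ cost nothing and $\Gamma_N\ge\alpha V$. For balanced cells, the rate $\sqrt{K/N}$ then returns.

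\section{Conclusion}
\label{sec:conc}

The conservatism of Voronoi decision rules pays for their overfitting to first order in every direction except the continuous ones. On rigid partitions, the number of these directions does not depend on the number of cells. This gave an asymptotically exact calibration for a fixed partition and the exact order of the optimism for checkerboard partitions. In return we assumed a positive density and Lipschitz or convex recourse costs, which \cite{FH} does not. We did not track the dependence of the constants on $S$.

Two directions remain open. The first is to extend Theorem~\ref{thm:finite} to a growing number of random constructor points, where small facets weaken the constant in Lemma~\ref{lem:gap}. The second is the regime $K=N$ used in the experiments of \cite{FH}, which lies outside our sample size condition.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:red}}
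\begin{proof}
For a feasible solution of \eqref{eq:pdr}, the functions $\ell=\max\{Z(x,\cdot)-\theta,0\}/L$ and $f=\tau/L$ form a Lipschitz pair. The definition of CVaR as an infimum over $\theta$ gives
\[
J(x)\le\bm c^\top x+\theta+(L/\delta)\,\PP\ell\le v+(L/\delta)\,\Gamma_N.
\]
With fixed recourse and $\delta=1$, we use instead the convex pair $(Z(x,\cdot)/L,\ q^\top y/L)$ and the inequality $\theta+\tau\ge q^\top y$.

For the converse, we first approximate. A $1$-Lipschitz function $\ell$ is uniformly close to $\min_j\{\ell(\zeta_j)+|\xi-\zeta_j|_*\}$, where $\{\zeta_j\}$ is a fine finite net and $|\cdot|_*\le|\cdot|$ is a polyhedral norm close to the Euclidean one. After subtracting a small constant, the approximation lies strictly below $\ell$. By separability, there is thus a sequence of Lipschitz pairs $(\ell^i,f^i)$, dense among all Lipschitz pairs, such that $\ell^i<f^i_k$ on $\Xi_k$ and $\ell^i$ is a minimum of finitely many convex piecewise affine functions $\varphi_{ij}$. Shifting each pair by a constant, we may assume that $\PP\ell^i=0$. Then $\Gamma_N=\sup_i(-\Ph f^i)$.

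For each $i$, append to the list $(\varphi_{ij})_j$ the $K$ functions $f^i_k+M_i(g-\lambda_k)$. By compactness, they dominate $\ell^i$ on $\Xi$ when $M_i$ is large, so still $\ell^i=\min_j\varphi_{ij}$. With $\bar\xi=(\xi,1)$, every function in the list has the form
\[
\varphi_{ij}(\xi)=\bar\xi^\top H_{ij}\bar\xi+\max_{\pi\in E_{ij}}\pi^\top\bar\xi
\]
for a matrix $H_{ij}$ and a finite set $E_{ij}$. For the appended functions, we take $f^i_k$ as the quadratic part. The $n^{\rm th}$ instance has $\bm c=0$, $\delta=1$, the unit simplex of $\RR^n$ as $\mathcal X$, and the recourse problem
\[
\min_{u\ge0,\,v,\,w}\Big\{\sum_{i\le n}\sum_j\big(\bar\xi^\top H_{ij}w_{ij}+v_{ij}\big):\ \sum_ju_{ij}=x_i,\quad w_{ij}=u_{ij}\bar\xi,\quad v_{ij}\ge\pi^\top w_{ij}\ \ \forall\pi\in E_{ij}\Big\}.
\]
Its value is $\sum_ix_i\ell^i(\xi)$, so the instance is $1$-Lipschitz and $J\equiv0$.

Take $x=\mathbf e_i$. On $\Xi_k$, put $u_{ij}=1$ and $w_{ij}=\bar\xi$ for the $k^{\rm th}$ appended function, and set all other variables to zero. This rule is affine and feasible, and its cost is $f^i_k$. Choosing $\theta$ small enough and $\tau=f^i-\theta$ shows that $\hat J\le\min_{i\le n}\Ph f^i$. Together with the first part, this gives $-\hat J\to\Gamma_N$.

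For fixed recourse, we approximate convex functions from below by maxima $\ell^i=\max_{\pi\in E_i}\pi^\top\bar\xi$ of finitely many supporting affine functions at interior points. The same argument then applies to the recourse problem $\min\{\sum_{i\le n}y_i:\ y_i\ge x_i\pi^\top\bar\xi\ \ \forall\pi\in E_i\}$, with the rule $y_i=f^i_k$ on $\Xi_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rep}}
\begin{proof}
The operators in $\mathcal A_d$ have order $d+1$. It therefore suffices to check the first claim on $|\xi|^2$ for $d=1$, where it is clear, and on $\xi_l|\xi|^2$ and $|\xi|^4$ for $d=2$. The operator $\partial_i\partial_j\partial_k$ annihilates both of these. The operator $\partial_i\partial_j^2$ maps them to $2\cdot\mathbf 1_{\{i=l\}}$ and $8\xi_i$, and $\partial_i^3$ maps them to three times these values.

Next, we show that every derivative $\partial^\alpha$ of order $n=2d+1$ can be written as
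\begin{equation}\label{eq:ideal}
\partial^\alpha=\sum_{A\in\mathcal A_d}R_{\alpha,A}\,A,
\end{equation}
where the $R_{\alpha,A}$ are homogeneous operators of order $d$ with constant coefficients. This is clear if $\partial^\alpha$ involves $d+1$ distinct variables. Otherwise it contains a factor $\partial_i^{d+1}$. Modulo $\mathcal A_d$, we may replace this factor by $\partial_j^2$ if $d=1$, or by $3\partial_i\partial_j^2$ if $d=2$, where $j$ is a new variable. This increases the number of variables involved, so \eqref{eq:ideal} follows after at most two steps.

Let $\phi$ be a smooth probability density supported in a closed ball in the interior of $\Xi$. Averaging Taylor's formula against $\phi$ gives Sobolev's representation \cite[Section~4.2]{BS}:
\[
F(\xi)=r(\xi)+\sum_{|\alpha|=n}\int_\Xi k_\alpha(\xi,\zeta)\,\partial^\alpha F(\zeta)\,d\zeta,\qquad
k_\alpha(\xi,\zeta)=\frac{n}{\alpha!}(\xi-\zeta)^\alpha\int_1^\infty\phi(\xi+t(\zeta-\xi))\,t^{S-1}dt,
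\]
where $r$ is a polynomial of degree less than $n$. Only values $t\le\sqrt S/|\xi-\zeta|$ contribute to the last integral. Hence the derivatives of $k_\alpha$ of order $j\le d$ in $\zeta$ are at most $C|\xi-\zeta|^{n-S-j}$.

For $\xi$ in the interior of $\Xi$, the function $k_\alpha(\xi,\cdot)$ is supported in the convex hull of $\xi$ and the ball, which avoids $\partial\Xi$. We may thus insert \eqref{eq:ideal} and integrate by parts $d$ times. The boundary terms on a small sphere around $\xi$ vanish in the limit by the derivative bounds. The kernels $\kappa_A=(-1)^d\sum_\alpha R_{\alpha,A}k_\alpha$, with derivatives taken in $\zeta$, have the required properties.
\end{proof}

\end{document}
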